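\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\TV}{\operatorname{TV}}

\title{Sampling a rough signal:\\ pathwise variation and integrals at almost every sampling rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
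The $p$-th variation of a path depends on the grid used to compute it. We show that, for H\"older paths and uniform grids, this dependence is confined to a sparse set of sampling rates. Let $p>1$ and $0<\alpha\le1/p$, and let $x$ be an $\alpha$-H\"older path whose regularized (Russo--Vallois) $p$-th power sums are bounded. For any fixed tolerance, the sums sampled at rate $n$ agree with the regularized ones, uniformly in time and in the shift of the grid, for all but $O(N^{1-\alpha p})$ integers $n\in[N,2N]$. This bound is attained. We deduce that a H\"older path has a regularized $p$-th variation if and only if it has a $p$-th variation in F\"ollmer's sense along a set of sample sizes of density one, and the two then coincide. For any two $\alpha$-H\"older paths with $\alpha>1/3$, the Riemann sums of $\int y\dd x$ and their regularizations have a vanishing difference along a set of density one. This fails at $\alpha=1/3$. Finally, for paths in $C^{H-}$ whose regularized $1/H$-th variation converges at a polynomial rate to a positive limit, we estimate $H$ at a polynomial rate for almost all sizes of the coarse grid. All results are deterministic.
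\end{abstract}

\noindent\textbf{MSC2020:} Primary 26A45, 60H05; Secondary 26A42, 62G05, 11N35.
{\small\tableofcontents}

\section{Measuring variation from discrete observations}

A continuous signal $x$ on $[0,1]$ is usually known through its values on a uniform grid. Its roughness is then read from the power sums
\[
 S_n(p)=\sum_{k=0}^{n-1}\bigl|x\bigl(\tfrac{k+1}n\bigr)-x\bigl(\tfrac kn\bigr)\bigr|^p .
\]
Without a probabilistic model, it is not clear whether these sums describe the signal or an accidental relation between the signal and the grid. We determine how often such accidents can occur.

\paragraph{Variation along a sequence of partitions.}
Limits of power sums underlie F\"ollmer's pathwise It\^o calculus \cite{Fo}, its extension to rougher paths by Cont and Perkowski \cite{CP}, and the model-free roughness estimators of Cont and Das \cite{CD24,CD26} and of Han and Schied \cite{HS}. These limits depend on the partitions. With path-dependent partitions, even the quadratic variation of a Brownian path can be prescribed \cite{DOS}. Accordingly, the consistency theorem of \cite{CD26} makes assumptions on the path and the grid together.

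\paragraph{Conditions for invariance.}
The closest earlier work gives sufficient conditions for independence of the partition. Cont and Das \cite{CD23} use a cancellation property of cross products of increments, called quadratic roughness. Cont \cite{Co} introduces $p$-roughness, which controls the power sums along all sufficiently fine shifted uniform grids. Brownian paths have such properties. For an individual signal, they are additional hypotheses.

\paragraph{Variation by regularization.}
Russo and Vallois \cite{RV93,RV95} avoid grids. Their calculus uses the limits, as $h\downarrow0$, of
\[
 \frac1h\int_0^t|x(s+h)-x(s)|^p\dd s
 \qquad\text{and}\qquad
 \frac1h\int_0^ty(s)\bigl(x(s+h)-x(s)\bigr)\dd s;
\]
see \cite{ER} for higher powers. The two approaches agree for continuous semimartingales. To our knowledge, no general equivalence between them was known for individual paths.

\paragraph{Riemann sums and arithmetic.}
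It is classical that the error of an equispaced Riemann sum is carried by the Fourier coefficients at multiples of the sampling rate; see the survey \cite{RW}. Different rates see essentially different coefficients, so few rates can have a large error. This principle does not apply directly to power sums. The summand changes with the rate, and its oscillations below the grid spacing are not controlled by its integral. Most of our work addresses these two points.

\subsection{Contributions}
Our main result, Theorem~\ref{thm:main}, concerns $\alpha$-H\"older paths with bounded regularized $p$-th power sums, where $p>1$ and $0<\alpha\le1/p$. For a fixed tolerance, sampled and regularized sums disagree for at most $O(N^{1-\alpha p})$ sample sizes in $[N,2N]$. When $\alpha=1/p$, this is a bounded number per octave. No cancellation property is assumed, and $\alpha$ may be arbitrarily small.

Theorem~\ref{thm:equiv} turns this into an equivalence between the F\"ollmer and Russo--Vallois variations under H\"older continuity alone. For instance, if a H\"older path has a $p$-th variation along the prime sample sizes, then its regularized variation exists and takes the same value. So does its variation along a set of sample sizes of density one, and along any fixed $C^1$ deformation of almost all uniform grids.

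Theorem~\ref{thm:germ} is a quantitative estimate for general sums over grid cells. It gives cancellation for the Riemann sums of any two $\alpha$-H\"older paths when $\alpha>1/3$ (Theorem~\ref{thm:integrals}), beyond Young's range $\alpha>1/2$ \cite{Yo}. Averaging over the sampling rate plays a role like that of the martingale structure in L\^e's stochastic sewing lemma \cite{Le}. The same estimate gives polynomial error bounds for roughness estimators on almost all grids, under hypotheses that mention no grid (Theorem~\ref{thm:estimator}).

The count $N^{1-\alpha p}$ and the threshold $1/3$ are optimal. H\"older continuity cannot be weakened to continuity.

\subsection{Outline}
Section~\ref{sec:def} fixes notation. Section~\ref{sec:main} counts exceptional rates, and Section~\ref{sec:inv} derives the invariance results. Section~\ref{sec:rate} treats error bounds and integrals. Section~\ref{sec:est} applies them to estimation. Section~\ref{sec:sharp} contains the counterexamples.

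\section{Sampled and regularized variation}\label{sec:def}

Paths are real and continuous on $[0,1]$, and are extended to $\R$ by their endpoint values. We write $\Delta_hx(s)=x(s+h)-x(s)$, $\|\cdot\|_p$ for the norm of $L^p(\R)$, $[x]_\alpha$ for the H\"older seminorm, and $C^{H-}=\bigcap_{\alpha<H}C^\alpha$. A set of reals is \emph{separated} if distinct elements differ by at least $1$. Density means natural density in the positive integers.

The grid of \emph{rate} $\lambda\ge1$ and \emph{phase} $\theta\in[0,1)$ consists of the points $t_k=(k+\theta)/\lambda$, $k\in\Z$. For $p>1$ and $t\in[0,1]$, put
\[
 A^{(p)}_{\lambda,\theta}(t)=\sum_{k:\,0\le t_k\le t}|\Delta_{1/\lambda}x(t_k)|^p,
 \qquad
 V^{(p)}_\lambda(t)=\lambda\int_0^t|\Delta_{1/\lambda}x(s)|^p\dd s .
\]
We drop the superscript when $p$ is clear. Then $A_{n,0}(1)=S_n(p)$ and
\begin{equation}\label{eq:average}
 V_\lambda(t)=\int_0^1A_{\lambda,\theta}(t)\dd\theta .
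\end{equation}

\begin{definition}
Let $V$ be continuous on $[0,1]$. The path $x$ has \emph{$p$-th variation $V$ along} grids $(\lambda_j,\theta_j)$, with $\lambda_j\to\infty$, if $A_{\lambda_j,\theta_j}\to V$ uniformly. It has \emph{regularized $p$-th variation $V$} if $V_\lambda\to V$ uniformly as $\lambda\to\infty$. The \emph{sampling error} at rate $\lambda$ is
\[
 D_\lambda=\sup_{\theta}\sup_{t\in[0,1]}|A_{\lambda,\theta}(t)-V_\lambda(t)| .
\]
\end{definition}

The first notion is that of \cite{Fo,CP}. Other conventions for the end cells change the sums by a bounded number of terms, which tend to zero. The grids need not be nested.

\begin{example}[All fine dyadic grids can be exceptional]
Let $p=2$ and $x(t)=\sum_{j\ge0}2^{-j/2}\cos(2\pi2^jt)$, a path in $C^{1/2}$. Take $n=2^k$. The terms with $j\ge k$ have zero increments at lag $1/n$. The increments of the other terms are orthogonal, both on the grid and over a period. For $j\le k-2$ their contributions to $S_n(2)$ and $V_n(1)$ agree. The term $j=k-1$ contributes $8$ to the first and $4$ to the second. Replacing the periodic extension by the constant one costs $O(1/n)$. Hence $S_{2^k}(2)-V_{2^k}(1)\to4$.
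\end{example}

\section{Exceptional sampling rates}\label{sec:main}

\subsection{The main estimate}

\begin{assumption}\label{ass}
For some $p>1$ and $0<\alpha\le1/p$, we have $x\in C^\alpha$ and $\sup_{\lambda\ge1}V^{(p)}_\lambda(1)<\infty$.
\end{assumption}

For $0<h\le1$,
\begin{equation}\label{eq:boundary}
 0\le h^{-1}\|\Delta_hx\|_p^p-V_{1/h}(1)\le[x]_\alpha^ph^{\alpha p}.
\end{equation}
The second condition is therefore the Besov bound $\|\Delta_hx\|_p=O(h^{1/p})$. It is automatic if $\alpha=1/p$. It also holds whenever the dyadic sums $S_{2^j}(p)$ are bounded, because the dyadic linear interpolants $z_j$ then satisfy $\|z_{j+1}-z_j\|_p+2^{-j}\|z_j'\|_p=O(2^{-j/p})$; compare \cite{Ro}.

\begin{theorem}[Number of exceptional rates]\label{thm:main}
Under Assumption~\ref{ass}, for every $\eps>0$ there is a constant $C$ such that, for all $N\ge1$, every separated subset of
\[
 \{\lambda\in[N,2N]:D_\lambda>\eps\}
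\]
has at most $CN^{1-\alpha p}$ elements. In particular, $D_n\to0$ along a set of integers of density one.
\end{theorem}

\subsection{An averaged quadrature inequality}

For a compactly supported function $F$ with pointwise total variation $\TV(F)<\infty$, put
\[
 E_\lambda(F)=\sup_\theta\Bigl|\sum_{k\in\Z}F(t_k)-\lambda\int_\R F\Bigr| .
\]
Comparing $F(t_k)$ with the mean of $F$ on $[t_k,t_{k+1}]$ gives Koksma's bound $E_\lambda(F)\le\TV(F)$. The large sieve improves it on average. We write $\langle\cdot\rangle$ for the average over a finite set $\Lambda$ of rates.

\begin{lemma}\label{lem:koksma}
Let $F$ vanish outside $[-1,1]$, with $|F|\le a$ and $\TV(F)\le S$, where $a,S>0$. If $N\ge1$ and $\Lambda\subset[N,2N]$ is separated with $R$ elements, then
\[
 \langle E_\lambda(F)\rangle\le C\,S^{4/5}(Na/R)^{1/5},
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Put $Q=(SR/(Na))^{1/5}$, so that the claimed bound is $CS/Q$. By Koksma's bound we may assume $Q\ge1$. Take a smooth $\chi\ge0$, supported in $[-1,1]$, whose integer translates sum to one. Let $\chi_l(s)=\chi(QNs-l)$ and
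\[
 g_+=\sum_l\chi_l\sup_{\operatorname{supp}\chi_l}F,\qquad
 g_-=\sum_l\chi_l\inf_{\operatorname{supp}\chi_l}F .
\]
These functions vanish outside $[-3,3]$, and $g_-\le F\le g_+$.

Let $o_l$ be the oscillation of $F$ on $(QN)^{-1}[l-1,l+2]$. Then $o_l\le2a$ and $\sum_lo_l\le3S$. On $(QN)^{-1}[l,l+1]$ we have $\chi_l+\chi_{l+1}=1$, so $|g_\pm-F|\le o_l$ and $|g_\pm''|\le C(QN)^2o_l$ there. Hence
\[
 E_\lambda(F)\le 6S/Q+E_\lambda(g_+)+E_\lambda(g_-),
 \qquad \|g_\pm''\|_2^2\le C(QN)^3aS .
\]
Poisson summation gives, for $g=g_\pm$,
\[
 E_\lambda(g)\le\lambda\sum_{m\ne0}|\widehat g(m\lambda)|
 \le\frac1N\sum_{m\ne0}\frac{|\widehat{g''}(m\lambda)|}{m^2}.
\]
For each $m\ne0$ the set $m\Lambda$ is separated. We follow Gallagher \cite{Ga} and bound $|\widehat f(\xi)|^2$ by the integral of $|\widehat f|^2+2|\widehat f\,\widehat f'|$ over the unit interval centred at $\xi$. For $f$ supported in $[-3,3]$, Plancherel's theorem then gives $\sum_{\lambda\in\Lambda}|\widehat f(m\lambda)|^2\le C\|f\|_2^2$. By Cauchy--Schwarz,
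\[
 \langle E_\lambda(g)\rangle\le\frac{C\|g''\|_2}{N\sqrt R}\le C\Bigl(\frac{Q^3NaS}{R}\Bigr)^{1/2}=\frac{CS}{Q}.\qedhere
\]
\end{proof}

\subsection{Proof of the main estimate}

The next statement concerns a single octave. It allows the regularized sums to grow slowly at finer scales, which will be needed in Section~\ref{sec:inv}.

\begin{proposition}\label{prop:octave}
Let $p>1$, $0<\alpha\le1/p$ and $\gamma=1/p-\alpha/8$, and let $N\ge1$ be real. Suppose that
\begin{equation}\label{eq:octave}
 [x]_\alpha\le1,\qquad \|\Delta_hx\|_p\le N^{-1/p}(Nh)^\gamma\quad\text{for }0<h\le1/N .
\end{equation}
Then every separated set $\Lambda\subset[N,2N]$ on which $D_\lambda>\eps$ has at most $C(p,\alpha,\eps)N^{1-\alpha p}$ elements.
\end{proposition}

\begin{proof}
Let $R=\#\Lambda\ge1$ and $\rho=N^{1-\alpha p}/R$. We must bound $\rho$ from below, so assume $\rho\le1$. Put
\[
 d_\lambda=\sup_{\theta,t}\bigl|A_{\lambda,\theta}(t)^{1/p}-V_\lambda(t)^{1/p}\bigr| .
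\]
Since $V_\lambda(1)\le2$, there is $\eps'=\eps'(p,\eps)>0$ such that $d_\lambda\ge\eps'$ on $\Lambda$.

For $j\ge0$ let $\delta_j=2^{-j}/N$, $w_j=N^{-1/p}2^{-j\gamma}$ and $x_j(s)=\delta_j^{-1}\int_0^{\delta_j}x(s+u)\dd u$. By \eqref{eq:octave},
\begin{equation}\label{eq:steklov}
 \|x-x_j\|_p\le w_j,\qquad\|x_j'\|_p\le w_j/\delta_j,\qquad\|x-x_j\|_\infty\le\delta_j^\alpha .
\end{equation}
Note that $w_j^p/\delta_j=2^{j\alpha p/8}$.

\smallskip\noindent\emph{Step 1: oscillations below the grid spacing.}
Let $v_j=x_{j+1}-x_j$ and $F_j=|v_j|^p$. This function vanishes outside $[-1,1]$, and
\[
 \int F_j\le Cw_j^p,\qquad F_j\le C\delta_j^{\alpha p},\qquad
 \TV(F_j)\le p\|v_j\|_p^{p-1}\|v_j'\|_p\le C2^{j\alpha p/8}.
\]
Lemma~\ref{lem:koksma} yields
\[
 \Bigl\langle\sup_\theta\sum_kF_j(t_k)\Bigr\rangle
 \le C2^{-j\gamma p}+C2^{j\alpha p/10}\bigl(\rho\,2^{-j\alpha p}\bigr)^{1/5}
 \le C2^{-j\alpha p/10}.
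\]
For any $J\ge0$ we have $x-x_J=\sum_{j\ge J}v_j$. The inequalities of Minkowski and Jensen give
\begin{equation}\label{eq:tail}
 \langle r_\lambda\rangle\le C2^{-J\alpha/10},\qquad\text{where}\quad
 r_\lambda=\sup_\theta\Bigl(\sum_k|(x-x_J)(t_k)|^p\Bigr)^{1/p}.
\end{equation}

\smallskip\noindent\emph{Step 2: finitely many lags.}
Fix $\tau\in(0,1)$. Choose a set $\mathcal H\subset[\frac1{2N},\frac1N]$ of at most $C2^J/\tau$ lags such that each $1/\lambda$ is within $\tau\delta_J$ of some $h=h(\lambda)\in\mathcal H$. As $k$ varies, the intervals between $t_k+h$ and $t_k+1/\lambda$ do not overlap. H\"older's inequality and \eqref{eq:steklov} give
\[
 \sum_k|x_J(t_k+1/\lambda)-x_J(t_k+h)|^p\le(\tau\delta_J)^{p-1}\|x_J'\|_p^p\le\tau^{p-1}2^{J\alpha p/8}.
\]
So for every phase, the sequences $\Delta_{1/\lambda}x(t_k)$ and $\Delta_hx_J(t_k)$ differ in $\ell^p$ by at most
\[
 e_\lambda=2r_\lambda+\tau^{1-1/p}2^{J\alpha/8}.
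\]
Put $F_{h,t}=|\Delta_hx_J|^p\mathbf 1_{[0,t]}$. Apply the triangle inequality once for a fixed phase, and once after integrating over phases as in \eqref{eq:average}. This gives
\begin{equation}\label{eq:reduction}
 d_\lambda\le2e_\lambda+\Bigl(\max_{h\in\mathcal H}\sup_{t\in[0,1]}E_\lambda(F_{h,t})\Bigr)^{1/p}.
\end{equation}

\smallskip\noindent\emph{Step 3: finitely many times.}
We have $F_{h,t}\le N^{-\alpha p}$, $\int F_{h,1}\le1/N$, and
\[
 \TV(F_{h,t})\le2+2p\|\Delta_hx_J\|_p^{p-1}\|x_J'\|_p\le C2^J .
\]
For each $h\in\mathcal H$, cut $[0,1]$ into $\lceil1/\tau\rceil$ intervals on each of which $F_{h,1}$ has integral at most $\tau/N$. As $F_{h,t}$ increases with $t$, the supremum over $t$ in \eqref{eq:reduction} exceeds the maximum over the endpoints of these intervals by at most $2\tau$. This leaves at most $C2^J/\tau^2$ functions, and we apply Lemma~\ref{lem:koksma} to each. With \eqref{eq:tail} and Jensen's inequality,
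\[
 \eps'\le\langle d_\lambda\rangle\le C2^{-J\alpha/10}+2\tau^{1-1/p}2^{J\alpha/8}+\bigl(2\tau+C_{J,\tau}\,\rho^{1/5}\bigr)^{1/p}.
\]
No constant depends on $N$ or $x$. Choosing $J$ large and then $\tau$ small forces $\rho\ge c(p,\alpha,\eps)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:boundary}, a fixed nonzero multiple of $x$ satisfies $[x]_\alpha\le1$ and $\|\Delta_hx\|_p\le h^{1/p}$ for $h\le1$. It then satisfies \eqref{eq:octave} for every $N$, and the count follows. Each set $B_j=\{n:D_n>1/j\}$ therefore has density zero. If $N_j$ increases fast enough, so does $\bigcup_jB_j\cap[N_j,N_{j+1})$. Outside this union $D_n\to0$.
\end{proof}

\section{Invariance of variation and of the roughness index}\label{sec:inv}

\subsection{Equivalence of sampling and regularization}

\begin{definition}
Let $0\le\sigma<1$. A separated increasing sequence of rates $(\lambda_j)$ is \emph{$\sigma$-thick} if, for every $\eps>0$,
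\[
 N^{-\sigma}\,\#\{j:N\le\lambda_j\le(1+\eps)N\}\longrightarrow\infty\qquad(N\to\infty).
\]
\end{definition}

Sets of density one and the primes are $\sigma$-thick for all $\sigma<1$. The $d$-th powers are $\sigma$-thick for $\sigma<1/d$. A separated sequence is $0$-thick exactly when $\lambda_{j+1}/\lambda_j\to1$. The dyadic rates are not $0$-thick.

\begin{theorem}[Equivalence]\label{thm:equiv}
Let $p>1$, $0<\alpha\le1/p$ and $x\in C^\alpha$. For a continuous function $V$, the following are equivalent.
\begin{enumerate}
\item The path $x$ has regularized $p$-th variation $V$.
\item Along a set of integers $n$ of density one, $A_{n,\theta}(t)\to V(t)$ uniformly in $t$ and $\theta$.
\item The path $x$ has $p$-th variation $V$ along some sequence of grids $(\lambda_j,\theta_j)$ whose rates are $(1-\alpha p)$-thick.
\end{enumerate}
\end{theorem}

In particular, two such sequences of grids cannot give different values to the $p$-th variation. Assumption~\ref{ass} is not part of the hypotheses. Since the grids in (3) are not nested, the dyadic argument after \eqref{eq:boundary} is unavailable. We recover the assumption by descending in the exponent.

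\begin{lemma}\label{lem:bounded}
Let $p>1$, $0<\alpha\le1/p$ and $x\in C^\alpha$. If $A^{(p)}_{\lambda_j,\theta_j}(1)$ is bounded along grids with $(1-\alpha p)$-thick rates, then Assumption~\ref{ass} holds.
\end{lemma}

\begin{proof}
Normalize so that $[x]_\alpha\le1$. Let $\mathrm B(q)$ be the statement $\|\Delta_hx\|_q=O(h^{1/q})$ as $h\downarrow0$. It holds for $q=1/\alpha$. It suffices to show that $\mathrm B(q')$ implies $\mathrm B(q)$ whenever
\[
 p\le q<q'\le1/\alpha,\qquad 1/q-1/q'<\alpha/8 .
\]
Put $\gamma=1/q-\alpha/8$. For $h\le1$ the function $\Delta_hx$ is supported in $[-1,1]$, so $\mathrm B(q')$ gives $\|\Delta_hx\|_q=o(h^\gamma)$.

Suppose that $\delta^{-1/q}\|\Delta_\delta x\|_q\to\infty$ along a sequence $\delta\to0$. The continuous function $h^{-\gamma}\|\Delta_hx\|_q$ attains its maximum over $(0,\delta]$ at a point $1/N$. Then
\[
 K:=N^{1/q}\|\Delta_{1/N}x\|_q\ge\delta^{-1/q}\|\Delta_\delta x\|_q\longrightarrow\infty .
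\]
By maximality, $z=x/K$ satisfies \eqref{eq:octave} with exponent $q$ as soon as $K\ge1$.

Let $\eps_0=2^{-1/\gamma}$. For $N\le\lambda\le(1+\eps_0)N$,
\[
 \|\Delta_{1/\lambda}z\|_q\ge\|\Delta_{1/N}z\|_q-\|\Delta_{1/N-1/\lambda}z\|_q\ge\tfrac12N^{-1/q}.
\]
By \eqref{eq:boundary}, the regularized $q$-th power sum of $z$ at any such rate is at least $2^{-q}-N^{-\alpha q}$. Proposition~\ref{prop:octave}, with tolerance $2^{-q-1}$, excludes at most $CN^{1-\alpha q}\le CN^{1-\alpha p}$ of the rates $\lambda_j$ in this range. By thickness, some $\lambda_j$ remains when $N$ is large. For this rate the sums of $x$ satisfy
\[
 A^{(p)}_{\lambda_j,\theta_j}(1)\ge A^{(q)}_{\lambda_j,\theta_j}(1)\ge2^{-q-2}K^q,
\]
where the first inequality holds because all increments are at most $1$ in modulus. This contradicts boundedness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
Theorem~\ref{thm:main} shows that (1) implies (2), and (2) clearly implies (3). Assume (3). By Lemma~\ref{lem:bounded}, Theorem~\ref{thm:main} applies. Fix $\eps\in(0,1)$. For each large real $N$, thickness provides $\lambda_j\in[N,(1+\eps)N]$ with $D_{\lambda_j}\le\eps$. Hence $\sup_t|V_{\lambda_j}(t)-V(t)|\le2\eps$ for large $N$. Moreover,
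\[
 \|\Delta_{1/N}x-\Delta_{1/\lambda_j}x\|_p=\|\Delta_{1/N-1/\lambda_j}x\|_p\le C(\eps/N)^{1/p}.
\]
It follows that $\sup_t|V_N(t)^{1/p}-V_{\lambda_j}(t)^{1/p}|\le C\eps^{1/p}$. As $\eps$ is arbitrary, (1) holds.
\end{proof}

\subsection{Non-uniform grids and the variation index}

\begin{corollary}[Deformed grids]
Let $p>1$ and let $x$ be a H\"older path with regularized $p$-th variation $V$. Let $\phi$ be a $C^1$ bijection of $[0,1]$ with $\phi'>0$. Along a set of $n$ of density one, which may depend on $\phi$, the cumulative $p$-th power sums of $x$ over the partitions $\{\phi(k/n)\}_{k=0}^n$ converge uniformly to $V$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:equiv}, it suffices to show that the H\"older path $x\circ\phi$ has regularized variation $V\circ\phi$. By monotonicity, pointwise convergence is enough. Extend $\phi$ affinely to a $C^1$ map of $\R$. Fix $t$ and a small $\eps>0$. Divide $[0,t]$ into finitely many intervals $I$, with constants $c_I$ such that $|\phi'-c_I|\le\eps$ near $I$. For $s\in I$ write
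\[
 \Delta_h(x\circ\phi)(s)=\Delta_{c_Ih}x(\phi(s))+e(s),\qquad e(s)=x(\phi(s+h))-x(\phi(s)+c_Ih).
\]
For small $h$, the two arguments in $e(s)$ differ by at most $\delta=\eps h$. Each argument, as a function of $s\in[0,t]$, takes any value at most twice and has derivative bounded below on every $I$. Let $\tilde x$ be the moving average of $x$ over length $\delta$. Changing variables and using H\"older's inequality gives
\[
 \|e\|_{L^p[0,t]}\le C\|x-\tilde x\|_p+C\delta\|\tilde x'\|_p\le C(\eps h)^{1/p},
\]
with $C$ independent of $\eps$. For the main term,
\[
 \frac1h\int_I|\Delta_{c_Ih}x(\phi(s))|^p\dd s=\frac{1+O(\eps)}{c_Ih}\int_{\phi(I)}|\Delta_{c_Ih}x(u)|^p\dd u .
\]
Sum over $I$, let $h\to0$, and then let $\eps\to0$.
\end{proof}

For a sequence $\pi$ of uniform partitions with sizes $n_j$, the variation index of \cite{CD26} is $p^\pi(x)=\inf\{p\ge1:S_{n_j}(p)\to0\}$. Its reciprocal is the roughness index. Let $\mathcal V_q(x)$ be the supremum of the $q$-th power sums over all partitions, and let $p_{\rm var}(x)=\inf\{q\ge1:\mathcal V_q(x)<\infty\}$.

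\begin{corollary}[The index is intrinsic]
If $0<\alpha<1$, $x\in C^\alpha$ and $(n_j)$ is $(1-\alpha)$-thick, then $p^\pi(x)=p_{\rm var}(x)$.
\end{corollary}

\begin{proof}
We always have $p^\pi(x)\le p_{\rm var}(x)\le1/\alpha$. Suppose $p^\pi(x)<p<1/\alpha$. Lemma~\ref{lem:bounded} gives $\|\Delta_hx\|_p=O(h^{1/p})$. Let $x_j$ be the moving average over length $2^{-j}$, and let $v_j=x_{j+1}-x_j$. For $q>p$, the inequality $|u-v|^q\le2^{q-1}\bigl|u|u|^{q-1}-v|v|^{q-1}\bigr|$ gives
\[
 \mathcal V_q(v_j)\le C\int|v_j|^{q-1}|v_j'|\le C\|v_j\|_\infty^{q-p}\|v_j\|_p^{p-1}\|v_j'\|_p\le C2^{-j\alpha(q-p)} .
\]
The $q$-th roots are summable and $x_0$ is Lipschitz. Hence $\mathcal V_q(x)<\infty$ and $p_{\rm var}(x)\le p$.
\end{proof}

\section{Error bounds and pathwise integrals}\label{sec:rate}

\subsection{Sums of two-point functions}

In this section rates are integers. For continuous $\Xi:\R^2\to\R$ and $t_k=(k+\theta)/n$, define
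\[
 D_n(\Xi)=\sup_\theta\sup_{t\in[0,1]}\Bigl|\sum_{0\le t_k\le t}\Xi(t_k,t_{k+1})-n\int_0^t\Xi(s,s+1/n)\dd s\Bigr| .
\]
Write $\square(s,s';t,t')=\Xi(s,t)-\Xi(s',t)-\Xi(s,t')+\Xi(s',t')$ for the rectangular increments.

\begin{theorem}[Cancellation on average over the rate]\label{thm:germ}
Let $N\ge1$ be an integer, $0<\beta\le1$ and $b>0$. Suppose that $\Xi(s,s)=0$ for all $s$, and that
\begin{equation}\label{eq:rect}
 |\square(s,s';t,t')|\le b\,(N|s-s'|)^\beta(N|t-t'|)^\beta
\end{equation}
whenever the four points lie in an interval of length $4/N$. Then for every $\eta>0$ and every set $\Lambda$ of $R$ integers in $[N,2N)$,
\[
 \langle D_n(\Xi)\rangle\le C_{\beta,\eta}\,bN\,R^{-\min(\beta,1/2)+\eta}+2\sup_{0\le t-s\le1/N}|\Xi(s,t)| .
\]
\end{theorem}

The proof uses a sharper quadrature bound, in which divisibility enters. For $F\in C^1[0,1]$ put
\[
 E_n^*(F)=\sup_\theta\sup_{t\in[0,1]}\Bigl|\sum_{0\le t_k\le t}F(t_k)-n\int_0^tF\Bigr| .
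\]

\begin{lemma}\label{lem:energy}
Let $M\ge1$ be an integer, $|F|\le b$ and $|F'|\le bMN$. For $\Lambda$ as above and $0<\eta<1/2$,
\[
 \sum_{n\in\Lambda}E_n^*(F)\le C_\eta\,bN(MR)^{1/2+\eta}.
\]
\end{lemma}

\begin{proof}
For bounded real $f$ let $f^*(l)=\sup_{t\in[0,1]}|\int_0^tf(s)e^{2\pi ils}\dd s|$. We first prove
\begin{equation}\label{eq:key}
 \sum_{n\in\Lambda}\sum_{m=1}^Mf^*(mn)\le C_\eta\|f\|_\infty(MR)^{1/2+\eta}.
\end{equation}
Its two ingredients are standard, and we include their short proofs.

The first is a weak form of the Menshov--Paley--Zygmund maximal inequality. The interval $[0,t)$ is a disjoint union of dyadic intervals, at most one of each length. For $q>2$, Parseval's identity gives
\[
 \sum_{|I|=2^{-j}}\sum_l|\widehat{f\mathbf 1_I}(l)|^q\le2^{-j(q-2)}\|f\|_\infty^q ,
\]
where $I$ runs over dyadic subintervals of $[0,1)$. Summing $q$-th roots over $j$ shows that $\|f^*\|_{\ell^q}\le C_q\|f\|_\infty$.

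The second is a bound of the kind known for sums of greatest common divisors \cite{DH}. Let $r(l)$ count the representations $l=mn$ with $1\le m\le M$ and $n\in\Lambda$. Put $P(u)=\sum_{m\le M}m^{iu}$ and $Q(u)=\sum_{n\in\Lambda}n^{iu}$, and let $\mathbb M$ denote the mean value over $u\in\R$. For an integer $k\ge2$, the mean $\mathbb M|P|^{2k}$ counts the solutions of $m_1\cdots m_k=m_1'\cdots m_k'$. By the divisor bound, it is at most $C_kM^{k+1}$. Also $\mathbb M|Q|^2=R$ and $|Q|\le R$. With $k'=k/(k-1)$, H\"older's inequality gives
\[
 \sum_lr(l)^2=\mathbb M|PQ|^2\le(C_kM^{k+1})^{1/k}(R^{2k'-1})^{1/k'}\le C_k(MR)^{1+1/k}.
\]
Let $q'<2$ be conjugate to $q$. Since $r$ is integer valued, $\sum r^{q'}\le\sum r^2$. The left side of \eqref{eq:key} is at most $\|r\|_{\ell^{q'}}\|f^*\|_{\ell^q}$. Taking $k$ large and $q$ close to $2$ proves \eqref{eq:key}.

Now let $\psi(u)=u-\lfloor u\rfloor-\frac12$. Euler's summation formula reads
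\[
 \sum_{0\le t_k\le t}F(t_k)-n\int_0^tF=\int_0^tF'(s)\psi(ns-\theta)\dd s+O(b).
\]
Expanding $\psi$ in its Fourier series bounds the last integral by $\sum_{m\ge1}(F')^*(mn)/m$. For $m\le M$ we integrate by parts, using $(F')^*(l)\le2b+2\pi lF^*(l)$. Thus
\[
 E_n^*(F)\le Cb\log(2M)+CN\sum_{m\le M}F^*(mn)+\sum_{m>M}\frac{(F')^*(mn)}m .
\]
Sum over $\Lambda$. The first term is acceptable because $R\le N$, and the second by \eqref{eq:key}. In the third, \eqref{eq:key} bounds the range $2^iM<m\le2^{i+1}M$ by $CbN2^{-i}(2^iMR)^{1/2+\eta}$. This is summable over $i\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:germ}]
We may assume that $\eta$ is small.

\smallskip\noindent\emph{Step 1: removing a telescoping part.}
Define a continuous function $G$ by $G(0)=0$ and $G(t)-G(a)=\Xi(a,t)$ for $a\in\Z/N$ and $t\in[a,a+1/N]$. Put $K(s,t)=\Xi(s,t)-G(t)+G(s)$. It vanishes on the diagonal and has the same rectangular increments as $\Xi$. If $t,t'\in[a,a+1/N]$, then
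\[
 K(s,t)-K(s,t')=\square(s,a;t,t').
\]
In general,
\[
 K(s,t)-K(s',t)=\square(s,s';t,s')+K(s,s')-K(s,s).
\]
Suppose all arguments lie in an interval of length $3/N$. Applying \eqref{eq:rect} over at most four cells, we obtain
\begin{equation}\label{eq:K}
\begin{gathered}
 |K(s,t)-K(s,t')|\le Cb(N|t-t'|)^\beta,\qquad |K(s,t)|\le Cb,\\
 |K(s,t)-K(s',t)|\le Cb(N|s-s'|)^\beta .
\end{gathered}
\end{equation}
For $G(t)-G(s)$, both the sum and the integral in the definition of $D_n$ telescope. Their difference is at most twice the largest oscillation of $G$ on an interval of length $1/N$. This is at most $2\sup_{0\le t-s\le1/N}|\Xi(s,t)|+Cb$. Terms of size $O(b)$ are acceptable since $R\le N$. It remains to bound $\langle D_n(K)\rangle$.

\smallskip\noindent\emph{Step 2: separating the scales of the two endpoints.}
Take a smooth probability density supported in $[-1,1]$, and let $P_i$ be convolution with its rescaling to $[-2^{-i}/N,2^{-i}/N]$. Put $Q_0=P_0$ and $Q_i=P_i-P_{i-1}$ for $i\ge1$. Let $K_{ij}$ be obtained from $K$ by applying $Q_i$ in the first variable and $Q_j$ in the second. The kernel of $Q_i$ has integral zero when $i\ge1$. Hence \eqref{eq:rect} and \eqref{eq:K} give, for $|t-s|\le1/N$ and $u,v\le2$,
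\begin{equation}\label{eq:Kij}
 |\partial_s^u\partial_t^vK_{ij}(s,t)|\le Cb_{ij}(2^iN)^u(2^jN)^v,\qquad b_{ij}=b\,2^{-(i+j)\beta}.
\end{equation}
On this strip $K=\sum_{i,j}K_{ij}$ uniformly. Trivially, $D_n(K_{ij})\le Cb_{ij}N$.

\smallskip\noindent\emph{Step 3: varying the lag in the smoother variable.}
Suppose $i\ge j$ and put $F_h(s)=K_{ij}(s,s+h)$, so that $D_n(K_{ij})=E_n^*(F_{1/n})$. Divide $(\frac1{2N},\frac1N]$ into $2^j$ equal intervals $U$, and choose $h_U\in U$. If $1/n\in U$, then
\[
 E_n^*(F_{1/n})\le E_n^*(F_{h_U})+\int_UE_n^*(\partial_hF_h)\dd h .
\]
By \eqref{eq:Kij}, Lemma~\ref{lem:energy} applies to both $F_{h_U}$ and $|U|\,\partial_hF_h$, with $M=2^i$ and amplitude $Cb_{ij}$. Let $R_U$ count the $n\in\Lambda$ with $1/n\in U$. By Cauchy--Schwarz,
\begin{equation}\label{eq:piece}
 \sum_{n\in\Lambda}D_n(K_{ij})\le Cb_{ij}N\sum_U(2^iR_U)^{1/2+\eta}\le Cb_{ij}N(2^{i+j}R)^{1/2+\eta}.
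\end{equation}
If $i<j$, use $F_h(s)=K_{ij}(s-h,s)$ and exchange the roles of $i$ and $j$. This shifts the sum and the integral by one cell, at a cost $O(b_{ij})$ for each $n$. So \eqref{eq:piece} still holds.

Use \eqref{eq:piece} when $2^{i+j}\le R$, and the trivial bound otherwise. Writing $l=i+j$,
\[
 \langle D_n(K)\rangle\le CbN\Bigl(R^{-1/2+2\eta}\sum_{2^l\le R}(l+1)2^{l(1/2-\beta)}+\sum_{2^l>R}(l+1)2^{-l\beta}\Bigr).
\]
The right side is at most $CbNR^{-\min(\beta,1/2)+3\eta}$. Renaming $\eta$ completes the proof.
\end{proof}

\subsection{Riemann sums and critical power sums}

The \emph{forward integral} $\int_0^ty\dd^-x$ of \cite{RV93} is here the limit of $h^{-1}\int_0^ty(s)\Delta_hx(s)\dd s$ as $h\downarrow0$, when this limit exists uniformly in $t$.

\begin{theorem}[Integrals below Young's threshold]\label{thm:integrals}
Let $x,y\in C^\alpha$ with $1/3<\alpha\le1/2$, and let $\Xi(s,t)=y(s)(x(t)-x(s))$. For all $\eps,\eta>0$,
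\[
 \#\{n\in[N,2N):D_n(\Xi)>\eps\}=O\bigl(N^{1/\alpha-2+\eta}\bigr).
\]
Hence $D_n(\Xi)\to0$ along a set of density one. If the forward integral exists, the left Riemann sums converge to it along this set, uniformly in time and phase.
\end{theorem}

\begin{proof}
Here $\square=(y(s)-y(s'))(x(t)-x(t'))$. So \eqref{eq:rect} holds with $\beta=\alpha$ and $b=CN^{-2\alpha}$, and the last term in Theorem~\ref{thm:germ} is $O(N^{-\alpha})$. Apply that theorem to the exceptional set, of size $R$. For large $N$ we get $\eps\le CN^{1-2\alpha}R^{-\alpha+\eta'}$, where $\eta'>0$ is arbitrary. This gives the count. Since $1/\alpha-2<1$, the argument used for Theorem~\ref{thm:main} gives the set of density one.
\end{proof}

The integrand need not be a function of $x$. The result therefore covers the L\'evy areas of multidimensional paths.

\begin{corollary}[Rate at the critical exponent]\label{cor:rate}
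Let $0<H<1$, $x\in C^{H-}$ and $p=1/H$. For every $\eta>0$ there is $C$ such that, for all integers $N\ge1$ and all sets $\Lambda$ of $R$ integers in $[N,2N)$,
\[
 \langle D_n\rangle\le CN^\eta R^{-\min(H,1/2)} .
\]
\end{corollary}

\begin{proof}
Take $\Xi(s,t)=|x(t)-x(s)|^p$ and $\alpha<H$. Put $u=|x(s)-x(s')|$ and $v=|x(t)-x(t')|$. If $p\ge2$, then $|\square|\le CN^{-\alpha(p-2)}uv$. If $p<2$, the derivative of $|\cdot|^p$ is $(p-1)$-H\"older, so $|\square|\le C\min(uv^{p-1},vu^{p-1})\le C(uv)^{p/2}$. In both cases \eqref{eq:rect} holds with $b=CN^{-\alpha p}$ and $\beta=\alpha\min(1,p/2)$. The last term in Theorem~\ref{thm:germ} is $O(b)$. Now take $\alpha$ close to $H$.
\end{proof}

\section{Estimating the roughness index}\label{sec:est}

Take uniform partitions of sizes $K$ and $L$, with $K$ dividing $L$. For a coarse cell $I$, let $\Delta_Ix$ be the increment over $I$, and let $S_{L,I}(q)$ be the fine power sum inside $I$. Cont and Das \cite{CD24,CD26} estimate $1/H$ by a root of
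\begin{equation}\label{eq:W}
 W(q):=\sum_I|I|\,\frac{|\Delta_Ix|^q}{S_{L,I}(q)}=1 .
\end{equation}
Without local normalization, the equation becomes
\begin{equation}\label{eq:ratio}
 S_K(q)=S_L(q).
\end{equation}
The general error bound in \cite{CD26} is of order $1/\log K$, under conditions on the sampled sums. We show that a polynomial rate for the regularized variation passes to the estimators on almost all grids.

\begin{theorem}[Polynomial error bounds]\label{thm:estimator}
Let $0<H<1$, $p_0=1/H$ and $x\in C^{H-}$. Suppose that $V^{(p_0)}_\lambda(1)=v+O(\lambda^{-\nu})$ for some $v,\nu>0$. Put $\kappa=\min(\nu,H,1/2)$ and fix $\eta\in(0,\kappa)$. Let $P\subset(1,\infty)$ be a compact interval with $p_0$ in its interior.
\begin{enumerate}
\item Fix $a>0$ and let $L=\lceil2^{ai}\rceil K$ for $2^i\le K<2^{i+1}$. For all $K$ outside a set of density zero, \eqref{eq:ratio} has a root in $P$, and every such root satisfies $|q-p_0|\le K^{-\kappa+\eta}$.
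\item Suppose also that $V^{(p_0)}_\lambda(t)=vt+O(\lambda^{-\nu})$ uniformly in $t$, and let $M=\lceil K^{1+1/\kappa}\rceil$. The same conclusion holds for \eqref{eq:W} with $L=mK$, for all $K$ outside a set of density zero and all but a vanishing proportion of the integers $m\in[M,2M)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $e=K^{-\kappa+\eta/2}$, and let $\omega$ be the largest modulus of a fine increment.

For (1), apply Corollary~\ref{cor:rate} to the $2^i$ values of $K$ in an octave, and to the corresponding $2^i$ values of $L$. The mean of $D_K+D_L$ is $O(2^{i(-\kappa+\eta/4)})$. By Markov's inequality, $S_K(p_0)$ and $S_L(p_0)$ both equal $v+O(e)$ outside a set of density zero.

For (2), we treat $S_K(p_0)$ in the same way. For fixed $K$, apply Corollary~\ref{cor:rate} to $\{mK:M\le m<2M\}$. Since $M^{-\kappa}\le K^{-1-\kappa}$, we get $D_L\le e/K$ for all but a vanishing proportion of $m$. Also $L^{-\nu}+\omega^{p_0}=O(M^{-\kappa})$. Hence $S_{L,I}(p_0)=v|I|(1+O(e))$ uniformly in $I$.

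We finish with the comparison of powers used in \cite[Theorem~3.3]{CD26}. Put $\mu=(S_K(p_0)/K)^H$. For $q\ge p_0$,
\[
 S_K(q)\ge\mu^{q-p_0}S_K(p_0),\qquad S_{L,I}(q)\le\omega^{q-p_0}S_{L,I}(p_0),
\]
and both inequalities are reversed for $q\le p_0$. Since $x\in C^{H-}$ and $L/K$ grows as a power of $K$, we have $\ell:=\log(\mu/\omega)\to\infty$. Let $f(q)$ be $\log(S_K(q)/S_L(q))$ in case (1), and $\log W(q)$ in case (2). Then
\[
 f(q)\ge(q-p_0)\ell-Ce\quad(q\ge p_0),\qquad f(q)\le(q-p_0)\ell+Ce\quad(q\le p_0).
\]
For large $K$ the continuous function $f$ changes sign on $P$, and all its zeros lie within $Ce/\ell$ of $p_0$.
\end{proof}

\section{Sharpness of the bounds}\label{sec:sharp}

Our examples are sums of Lipschitz blocks $z_i$ attached to a rapidly increasing sequence of integers $N_i$. We use two elementary facts.

First, suppose $0<\alpha<1$, $\|z_i\|_\infty\le Cw_i^\alpha$, $\Lip z_i\le Cw_i^{\alpha-1}$ and $w_{i+1}\le w_i/2$. Then $\sum z_i\in C^\alpha$, as one sees by splitting the sum at $w_i\approx|t-s|$.

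Second, a block $z$ changes $S_n(p)^{1/p}$ and $V_n(1)^{1/p}$ by at most $\min(n^{1/p-1}\Lip z,\,2n^{1/p}\|z\|_\infty)$. The sup norms of our blocks tend to zero as $N\to\infty$. So if $N_i$ grows fast enough, the blocks other than $z_i$ contribute $o(1)$ in total when $n\in[N_i,2N_i)$.

Below, $\varphi$ is Euler's function.

\subsection{Power variation}

\begin{proposition}\label{prop:sharp}
Let $p>1$.
\begin{enumerate}
\item For each $0<\alpha\le1/p$ there are a path satisfying Assumption~\ref{ass} and a constant $c>0$ with the following property. For infinitely many $N$, at least $N^{1-\alpha p}/4$ integers $n\in[N,2N)$ have $S_n(p)-V_n(1)\ge c$.
\item There is a continuous path with regularized $p$-th variation zero such that, for infinitely many $N$, $S_n(p)\ge1/2$ for all $n\in[N,2N)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Let $q=\lceil N^{\alpha p}\rceil$ and $w=1/(BN)$, where $B\ge4$ is a constant. Define the block
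\[
 z(t)=q^{-1/p}\sum_{l=1}^{q-1}(-1)^l\bigl(1-|t-l/q|/w\bigr)_+ .
\]
Then $\|z\|_\infty\le(Bw)^\alpha$ and $\Lip z\le B^\alpha w^{\alpha-1}$. Also $\|z\|_p^p\le2w$ and $\|z'\|_p^p\le2w^{1-p}$, so
\begin{equation}\label{eq:tent}
 h^{-1/p}\|\Delta_hz\|_p\le C_p\min\bigl\{(w/h)^{1/p},(h/w)^{1-1/p}\bigr\}.
\end{equation}
The sum of the blocks therefore satisfies Assumption~\ref{ass}. Choose $B$ so large that \eqref{eq:tent} gives $V_n(1)^{1/p}\le1/4$ for the block $z$ and all $n\in[N,2N)$.

If $q$ divides $n$, the grid $\Z/n$ meets each tent only at its centre. The increment ending at a centre has modulus at least $q^{-1/p}$, so $S_n(p)^{1/p}\ge1/2$ for the block. There are at least $\lfloor N/q\rfloor\ge N^{1-\alpha p}/4$ such $n$.

(2) Let $g_J(t)=J^{-1}\sum_{j=1}^J(1-2^j|t|)_+$. The bound \eqref{eq:tent} also holds for a single tent of height one and half-width $w$. Hence $\sup_hh^{-1/p}\|\Delta_hg_J\|_p\le C/J$, and this seminorm is invariant under dilation. Define
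\[
 z(t)=\sum_{N\le n<2N}\ \sum_{\substack{0<k<n\\ \gcd(k,n)=1}}(-1)^k\varphi(n)^{-1/p}\,g_J\bigl(8N^2(t-k/n)\bigr).
\]
Distinct fractions with denominators below $2N$ are more than $1/(4N^2)$ apart. An unreduced fraction $k/n$ with $n<2N$ has reduced denominator below $N$. So for $n\in[N,2N)$, the value $z(k/n)$ is $(-1)^k\varphi(n)^{-1/p}$ at reduced fractions and zero at the others. This gives $S_n(p)\ge1$ for the block. Moreover, $\|z\|_\infty\to0$ as $N\to\infty$, uniformly in $J$.

For the $i$-th block, choose $J$ so large that $\sup_hh^{-1/p}\|\Delta_hz_i\|_p\le2^{-i}$. Each block is Lipschitz, so dominated convergence shows that $x=\sum z_i$ satisfies $h^{-1/p}\|\Delta_hx\|_p\to0$.
\end{proof}

\subsection{The threshold one third}

\begin{proposition}\label{prop:third}
Let $1/3\le\alpha<1/2$. There are $x,y\in C^\alpha$ and $c>0$ such that the forward integral exists and, for infinitely many $N$,
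\[
 \sum_{k=0}^{n-1}y(k/n)\,\Delta_{1/n}x(k/n)-\int_0^1y\dd^-x\ge c
\]
for at least $cN^{1/\alpha-2}$ integers $n\in[N,2N)$. For $\alpha=1/3$, the Riemann sums therefore converge to the forward integral along no set of density one.
\end{proposition}

\begin{proof}
\emph{One block.}
Let $N$ be large, $R=\lfloor N^{1/\alpha-2}/5\rfloor$ and $\delta=1/(256RN)$. Then $\delta^\alpha N^{1-\alpha}\asymp1$. The mean value of $\varphi(n)/n$ is $6/\pi^2$ \cite{HW}. Hence more than a fifth of the integers in $[N,2N)$ have $\varphi(n)\ge n/2$. Let $\Lambda$ consist of $R$ of them.

For $n\in\Lambda$, call a reduced fraction $k/n\in(0,1)$ \emph{isolated} if its distance to $\Z/n'$ exceeds $2\delta$ for every other $n'\in\Lambda$. This distance is never zero, since $n$ does not divide $n'$. As $k$ ranges modulo $n$, the residue of $kn'$ takes each multiple of $g=\gcd(n,n')$ exactly $g$ times. So each $n'$ rules out at most $4\delta nn'$ values of $k$. In total, at most $N/16$ reduced fractions with denominator $n$ fail to be isolated.

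Let $m=\lfloor N/6\rfloor$ and $y_N(t)=N^{-\alpha}\cos(2\pi mt)$. Then
\[
 u_{k,n}:=y_N\bigl(\tfrac{k-1}n\bigr)-y_N\bigl(\tfrac kn\bigr)=2N^{-\alpha}\sin\frac{\pi m}n\,\sin\frac{\pi m(2k-1)}n ,
\]
and the first sine is bounded below by a positive constant. The formula for Ramanujan sums \cite{HW} gives
\[
 \Bigl|\sum_{\gcd(k,n)=1}e^{4\pi imk/n}\Bigr|\le\frac{\varphi(n)}{\varphi(n/\gcd(n,2m))}\le\frac{\varphi(n)}2,
\]
because $n/\gcd(n,2m)\ge3$. The squares of the second sine thus sum to at least $\varphi(n)/4\ge N/8$ over the reduced fractions. Over the isolated ones they sum to at least $N/16$.

Take a Lipschitz function $\chi$ supported in $[-1,1]$, with $\chi(0)=1$ and $\int\chi=0$. Put
\[
 x_N(t)=\delta^\alpha\sum_{n\in\Lambda}\ \sum_{k/n\text{ isolated}}\operatorname{sgn}(u_{k,n})\,\chi\bigl((t-k/n)/\delta\bigr).
\]
The bumps have disjoint supports inside $(0,1)$, and each meets $\bigcup_{n\in\Lambda}\Z/n$ only at its centre. For $n\in\Lambda$, summation by parts gives
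\begin{equation}\label{eq:big}
 \sum_{k=0}^{n-1}y_N(k/n)\,\Delta_{1/n}x_N(k/n)=\delta^\alpha\sum_{k/n\text{ isolated}}|u_{k,n}|\ge c_1>0 .
\end{equation}

In contrast, the primitive $X$ of $x_N$ with $X(0)=0$ satisfies $|X|\le C\delta^{1+\alpha}$. The function $h^{-1}\Delta_hx_N$ is the second derivative of the moving average of $X$ over length $h$. Two integrations by parts give
\begin{equation}\label{eq:small}
 \sup_{h,t}\Bigl|\frac1h\int_0^ty_N\,\Delta_hx_N\dd s\Bigr|\le C\bigl(N^{-\alpha}\delta^\alpha+N^{2-\alpha}\delta^{1+\alpha}\bigr)\le\frac CR .
\end{equation}

\smallskip\noindent\emph{Summing the blocks.}
Put $x=\sum_ix_{N_i}$ and $y=\sum_iy_{N_i}$. Both paths lie in $C^\alpha$. For Lipschitz $f$ and $g$, every Riemann sum and every regularized integral of $f$ against $g$ is bounded by
\[
 \min\bigl\{\|f\|_\infty\Lip g,\ (2\|f\|_\infty+\Lip f)\|g\|_\infty\bigr\}.
\]
With $N_i$ growing fast, the term involving $(y_{N_i},x_{N_j})$ is thus at most $2^{-\max(i,j)}$ when $i\ne j$, uniformly in $n$, $h$ and $t$. Since $R\to\infty$ with $N$, we can also make the bounds \eqref{eq:small} summable. By dominated convergence, the forward integral exists and equals $\sum_{i,j}\int_0^ty_{N_i}\dd x_{N_j}$.

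Finally, let $n$ belong to the set $\Lambda$ of the $i$-th block. If $N_i$ is large enough, the Riemann sums involving only earlier blocks are within $2^{-i}$ of their integrals in total. The later diagonal terms contribute at most $\sum_{j>i}4N_i\|y_{N_j}\|_\infty\|x_{N_j}\|_\infty$, which is $o(1)$ under fast growth. The remaining off-diagonal terms are $o(1)$, and so is the tail of the series for the forward integral. Only \eqref{eq:big} is left, so the difference in the statement is at least $c_1-o(1)$.
\end{proof}

\section{Discussion}

For a H\"older path, the $p$-th variation measured along any sufficiently thick sequence of uniform grids is the regularized variation. Conversely, the regularized variation is measured at almost every sampling rate. Nested uniform grids, such as the dyadic ones, contain at most one rate per octave. Such a sequence is sparse enough to lie entirely in the exceptional set.

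The results compare sampled and regularized quantities; they do not assert that either converges for a given path. The exceptional set depends on the path, so no particular sample size is guaranteed to be good. Under Assumption~\ref{ass}, however, an observer who draws $n$ uniformly from the integers in $[N,2N]$ has sampling error above $\eps$ with probability $O(N^{-\alpha p})$.

We have not determined the weakest modulus of continuity under which the equivalence of (1) and (2) in Theorem~\ref{thm:equiv} holds. We also do not claim that the estimation rates in Theorem~\ref{thm:estimator} are optimal.

\begin{thebibliography}{99}\small
\bibitem{Co} R. Cont, \emph{$p$-roughness of paths and invariance of $p$-th variation}, arXiv:2609.18855 (2026).
\bibitem{CD23} R. Cont and P. Das, \emph{Quadratic variation and quadratic roughness}, Bernoulli 29 (2023), 496--522.
\bibitem{CD24} R. Cont and P. Das, \emph{Rough volatility: fact or artefact?}, Sankhya B 86 (2024), 191--223.
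\bibitem{CD26} R. Cont and P. Das, \emph{Measuring the roughness of a signal}, arXiv:2610.05457 (2026).
\bibitem{CP} R. Cont and N. Perkowski, \emph{Pathwise integration and change of variable formulas for continuous paths with arbitrary regularity}, Trans. Amer. Math. Soc. Ser. B 6 (2019), 161--186.
\bibitem{DOS} M. Davis, J. Ob\l\'oj and P. Siorpaes, \emph{Pathwise stochastic calculus with local times}, Ann. Inst. H. Poincar\'e Probab. Statist. 54 (2018), 1--21.
\bibitem{DH} T. Dyer and G. Harman, \emph{Sums involving common divisors}, J. London Math. Soc. 34 (1986), 1--11.
\bibitem{ER} M. Errami and F. Russo, \emph{$n$-covariation, generalized Dirichlet processes and calculus with respect to finite cubic variation processes}, Stochastic Process. Appl. 104 (2003), 259--299.
\bibitem{Fo} H. F\"ollmer, \emph{Calcul d'It\^o sans probabilit\'es}, S\'eminaire de Probabilit\'es XV, Lecture Notes in Math. 850, Springer, 1981, 143--150.
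\bibitem{Ga} P. X. Gallagher, \emph{The large sieve}, Mathematika 14 (1967), 14--20.
\bibitem{HS} X. Han and A. Schied, \emph{The roughness exponent and its model-free estimation}, Ann. Appl. Probab. 35 (2025).
\bibitem{HW} G. H. Hardy and E. M. Wright, \emph{An Introduction to the Theory of Numbers}, Oxford University Press, Chapters XVI and XVIII.
\bibitem{Le} K. L\^e, \emph{A stochastic sewing lemma and applications}, Electron. J. Probab. 25 (2020), no. 38.
\bibitem{Ro} M. Rosenbaum, \emph{First order $p$-variations and Besov spaces}, Statist. Probab. Lett. 79 (2009), 55--62.
\bibitem{RW} J.-J. Ruch and M. Weber, \emph{On Riemann sums}, Note Mat. 26 (2006), 1--50.
\bibitem{RV93} F. Russo and P. Vallois, \emph{Forward, backward and symmetric stochastic integration}, Probab. Theory Related Fields 97 (1993), 403--421.
\bibitem{RV95} F. Russo and P. Vallois, \emph{The generalized covariation process and It\^o formula}, Stochastic Process. Appl. 59 (1995), 81--104.
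\bibitem{Yo} L. C. Young, \emph{An inequality of the H\"older type, connected with Stieltjes integration}, Acta Math. 67 (1936), 251--282.
\end{thebibliography}

\end{document}
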